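# Strategic Mobility with Fast Channel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile spectrum users change channels much faster than they change locations. In the random access model of Chen and Huang, the joint choice of channel and location is a weighted potential game. We ask which game is left for the locations when the channels settle after every move. We first show that, with static users and unequal contention probabilities, it can be any finite game, even in the plane with two channels and a unique channel equilibrium. A three-user example shows that the known two-time-scale algorithm can select a state that is not a Nash equilibrium. We then let a user raise its contention probability gradually from zero, assuming that the channels always settle at a potential maximizer. The families of payoff curves that can result are exactly the families of nondecreasing step functions whose areas form a weighted potential game. Comparing locations by these areas restores the selection of Nash equilibria. Among scores that prefer a higher constant payoff, only increasing functions of the area guarantee a stable location profile.

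## I. Introduction

Spatial reuse gives a wireless user two ways to escape interference: it can switch to another channel, or it can move. The first is far quicker than the second. By the time a user has measured its throughput at a new location, its neighbors may already have reacted to its arrival.

Channel selection at fixed locations has been widely modeled as a game. Tekin *et al.* in [2] studied congestion games on graphs, and Cohen and Leshem in [3] studied multichannel ALOHA. Chen and Huang in [1] added strategic mobility and proved that the joint game has a weighted potential. They proposed to run channel learning on a fast time scale and a randomized location update on a slow one. Their Theorem 6 states that this combination reaches a Nash equilibrium as the randomness vanishes.

A potential, however, tracks the payoff of a user only while everyone else keeps the same action. The proof in [1, Appendix G] applies the potential identity to two states between which several users may have changed channels. This leads to our question: *which games can be played on the slow time scale, and what must a user measure to recover the potential?* Our answers are the following.

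- *Failure of equilibrium selection.* Theorem 6 of [1] fails for three users on a line, although their channel equilibrium is unique (Proposition 1).
- *Universality.* With static users and unequal contention probabilities, every finite game is the slow game of a two-channel network in the plane with a unique channel equilibrium (Theorem 1). If the channels settle at a potential maximizer, a common contention probability $p$ suffices for all payoffs that are integer multiples of $\log(1-p)$ (Corollary 1).
- *A sharp limit on universality.* Suppose that $p$ is common and the channel equilibrium is unique, also when one mobile user is removed. Then, at a maximizer of the potential, no move multiplies the mover's throughput by more than $(1-p)^{-5}$. The exponent is best possible (Theorem 2).
- *Soft start and its uniqueness.* When the channels settle at a potential maximizer, we determine all payoff curves that users can observe by varying their own contention probabilities (Theorem 4). The area under the curve restores the potential (Theorem 3). Up to increasing transformations, it is the only score that prefers higher constant payoffs and always admits an equilibrium (Theorem 5).

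Several earlier results are close in spirit. Monderer in [4] and Milchtaich in [5] represented all finite games as player-specific or weighted congestion games. Those classes have no potential in general, whereas every network below has one, and it is lost only through the separation of time scales. Krogmann *et al.* in [6] showed that two-stage facility location with weighted clients can lack a subgame perfect equilibrium. Gopalakrishnan *et al.* in [7] characterized the cost sharing rules that guarantee equilibria, and Theorem 5 is a statement of that type.

Our constructions draw on two known ideas: threshold gates with graded weights, as in Node-Max-Cut [8], and encoding information in the ground states of unit disk systems [9]. Lemma 1 is an instance of the envelope theorem [10], known in physics as thermodynamic integration [11]. Its converse for this model, Theorem 4, is our main technical result.

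Section II sets up the model, and Section III studies the slow game. Section IV introduces soft start, and Section V proves the characterization and uniqueness results. Section VI works out a numerical example, and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model

We use the model of [1]. A **network** has finitely many users and channels. User $n$ chooses a location $d_n$ from a finite set $\triangle_n\subset\mathbb R^2$ and a channel $a_n$. It is **static** if $|\triangle_n|=1$ and **mobile** otherwise. The mobile users are numbered $1,\dots,N$, and $\Theta=\triangle_1\times\dots\times\triangle_N$. Two distinct users are neighbors, written $i\sim n$, if their distance is at most $1$.

User $n$ contends with probability $p_n\in(0,1)$, and its **weight** is $w_n=-\log(1-p_n)$. Its utility is the logarithm of its expected throughput:

$$U_n(d,a)=\xi_n(d_n,a_n)-\sum_{i\sim n,\ a_i=a_n}w_i. \tag{1}$$

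Here $\xi_n(x,m)=\log(\theta_mB^n_{m,x}p_n)$, where $\theta_m$ is the channel availability and $B^n_{m,x}$ is the mean data rate. Rates depend on user, channel and location, so the $\xi_n(x,m)$ are arbitrary real numbers.

The potential of [1] is

$$\Phi(d,a)=\sum_n w_n\xi_n(d_n,a_n)-\sum_{\{i,j\}:\ i\sim j,\ a_i=a_j}w_iw_j .$$

If $\Phi_{-n}$ denotes the potential of the network without user $n$, then

$$\Phi(d,a)=\Phi_{-n}(d_{-n},a_{-n})+w_nU_n(d,a). \tag{2}$$

Hence every maximizer of $\Phi$ is a Nash equilibrium of the **joint game**, in which user $n$ chooses $(d_n,a_n)$. Fixing $d$ gives the **channel game**. All equilibria in this paper are pure. We write

$$F(d)=\max_a\Phi(d,a),\qquad F_{-n}(d_{-n})=\max_{a_{-n}}\Phi_{-n}(d_{-n},a_{-n}).$$

The two time scales operate as follows.

- *Fast time scale.* After any change of locations or contention probabilities, the channels settle at a maximizer of the potential of the current channel game. We call this **assumption (M)** and impose it throughout. It is the assumption used for location changes in [1, Appendix G]. When the channel equilibrium is unique, every procedure that reaches an equilibrium satisfies it.
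- *Settled game.* Let $a^*(d)$ be the settled channel profile at $d$. The **settled game** is played by the mobile users, with payoffs $\hat U_n(d)=U_n(d,a^*(d))$.
- *Slow time scale.* The allowed moves of user $n$ form a connected undirected graph on $\triangle_n$. A trial move takes negligible time on this scale, so trials do not overlap. In the algorithm of [1], an allowed move of user $n$ from $d$ to $d'$ occurs at the following rate, where $\tau_n,\gamma>0$:

$$q_{d,d'}=\frac{\tau_n}{1+\exp\big(\gamma w_n(\hat U_n(d)-\hat U_n(d'))\big)}. \tag{3}$$

## III. The Settled Location Game

We first consider networks in which the choice of the fast procedure plays no role.

**Definition 1 (Determinate Network).** A network is *determinate* if its channel game has exactly one Nash equilibrium at every location profile, both with all users present and with any one mobile user removed.

### A. Failure of Equilibrium Selection

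Place three users on a line. User 1 chooses between $L=0$ and $R=2.7$, and the other two are static. The last two columns give the interference-free throughputs $e^{\xi}$.

| User | Position | $p_n$ | Channel 1 | Channel 2 |
|---|---|---|---|---|
| 1 | $L$ | $3/4$ | 8 | 1 |
| 1 | $R$ | $3/4$ | 1 | 7 |
| 2 | $0.9$ | $1/4$ | 2 | 1 |
| 3 | $1.8$ | $3/4$ | 1 | 2 |

**Proposition 1.** *This network is determinate, and its joint game has a unique Nash equilibrium. Under (3), the stationary probability of that equilibrium tends to $0$ as $\gamma\to\infty$.*

*Proof.* We eliminate strictly dominated channels.

At $L$, user 1 takes channel 1 because $6>1$, and user 3 takes channel 2 because $3/2>1$. User 2 then takes channel 1 because $1/2>1/4$. User 1 obtains throughput $6$. Without user 1, users 3 and 2 make the same choices.

At $R$, user 1 takes channel 2 because $7/4>1$. User 3 then takes channel 1 because $3/4>1/2$, and user 2 takes channel 2 because $1>1/2$. User 1 obtains throughput $7$.

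Only these two states can be equilibria of the joint game. In the second, user 1 obtains $8$ by deviating to $L$ and channel 1. In the first, deviating to $R$ gives at most $7/4$. So the first state is the unique equilibrium. By (3), its stationary probability is $1/(1+(7/6)^{\gamma w_1})$. ∎

Changing the acceptance formula cannot remove the problem. Give users 2 and 3 the throughputs $(100,1)$ instead. Both then always use channel 1, and the unique joint equilibrium has user 1 at $R$. Yet at each location, once the channels settle, user 1 sees the same neighbor on the same channel as before. No rule based only on these observations selects the equilibrium in both networks.

### B. Universality

The settled game in fact inherits no structure from the potential.

**Theorem 1.** *Let $(u_1,\dots,u_N)$ be any finite game with strategy sets $X_n$, each of size at least two. There is a determinate two-channel network, with $N$ mobile users and additional static users, such that $\triangle_n$ is in bijection with $X_n$ and*
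$$\hat U_n(d)=u_n(d)\qquad\text{for all } n\le N \text{ and all } d.$$
*Each of its channel games is solvable by iterated strict dominance. The contention probabilities are chosen by the construction and are unequal.*

Appendix A contains the proof. One layer of static users encodes the location profile as a channel load. A lighter layer compares this load with thresholds and returns the required interference to each mobile user.

For example, take matching pennies and $\tau_1=\tau_2$. As $\gamma\to\infty$, the chain (3) becomes a rotation through the four location profiles, and the users never stop moving.

### C. Equal Contention Probabilities

In determinate networks, unequal probabilities are necessary for universality.

**Theorem 2.** *Consider a determinate network, with any number of channels, in which all users have contention probability $p$ and weight $w$. For every mobile user $n$ and every $d$,*
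$$0\le \hat U_n(d)-\frac{F(d)-F_{-n}(d_{-n})}{w}\le 5w. \tag{4}$$
*Consequently, at a maximizer of $F$, no user can multiply its settled throughput by more than $(1-p)^{-5}$ by moving. The constant $5$ is best possible in both statements.*

The proof, in Appendix B, inserts user $n$, removes it again, and counts the gains of all better responses in between. The count shows that only pairwise non-interfering neighbors of $n$ can react, and a disk holds at most five of them.

## IV. Soft-Start Mobility

We now let a user vary one more quantity under its own control, namely its contention probability.

### A. Response Curves

User $n$ operates at **level** $t\in(0,1]$ if it contends with probability $p_n(t)=1-(1-p_n)^t$. Its weight is then $tw_n$, and its utility is $U_n+\log(p_n(t)/p_n)$. The user knows the second term, so it can recover $U_n$ from its own expected throughput.

By (2), the potential at level $t$ equals $\Phi_{-n}+tw_nU_n$ up to a constant. For $t\in[0,1]$, put

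$$F_n(d,t)=\max_a\big\{\Phi_{-n}(d_{-n},a_{-n})+tw_nU_n(d,a)\big\}. \tag{5}$$

**Definition 2 (Response Curve).** A *curve* is a nondecreasing, left-continuous function $g:(0,1]\to\mathbb R$ with finitely many values. Its *area* is $\bar g=\int_0^1g(t)\,dt$. The *response curve* $g_{n,d}$ is the left derivative of $F_n(d,\cdot)/w_n$.

**Lemma 1.** *Each $g_{n,d}$ is a curve. For all but finitely many $t$, every maximizer in (5) has $U_n=g_{n,d}(t)$. If $\Phi(d,\cdot)$ has a unique maximizer, then $g_{n,d}(1)=\hat U_n(d)$. Moreover,*
$$w_n\bar g_{n,d}=F(d)-F_{-n}(d_{-n}). \tag{6}$$

*Proof.* The function $F_n(d,\cdot)$ is a maximum of finitely many affine functions, so it is convex and piecewise linear. At an interior point that is not a breakpoint, every affine function attaining the maximum has the same slope as $F_n(d,\cdot)$. A unique maximizer at $t=1$ remains optimal near $1$. Finally, $F_n(d,1)=F(d)$ and $F_n(d,0)=F_{-n}(d_{-n})$, and integration gives (6). ∎

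Thus a user can measure its contribution to the maximal potential without observing anyone else.

### B. Soft-Start Mobility Algorithm

Algorithm 1 keeps the timer and acceptance rule of [1], but compares areas.

> **Algorithm 1: Soft-Start Mobility** (repeated by each mobile user $n$)
>
> 1. Wait an exponential time whose rate is $\tau_n$ times the number of allowed moves.
> 2. Sweep the level through $(0,1]$, letting the channels settle, and record the area $\bar g$.
> 3. Make a uniformly chosen allowed move, sweep again, and record the area $\bar g'$.
> 4. Stay with probability $1/(1+e^{\gamma w_n(\bar g-\bar g')})$, and otherwise return. Resume level $1$.

**Theorem 3.** *Under (M), Algorithm 1 induces a reversible Markov chain whose unique stationary distribution is proportional to $e^{\gamma F(d)}$. As $\gamma\to\infty$, the stationary probability that $(d,a^*(d))$ maximizes $\Phi$, and hence is a Nash equilibrium of the joint game, tends to $1$.*

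*Proof.* The chain is irreducible. For an allowed move of user $n$, (6) gives
$$\frac{q_{d,d'}}{q_{d',d}}=e^{\gamma w_n(\bar g_{n,d'}-\bar g_{n,d})}=e^{\gamma(F(d')-F(d))},$$
which is detailed balance. The stationary distribution therefore concentrates on the maximizers of $F$, and $\Phi(d,a^*(d))=F(d)$ by (M). ∎

The sweeps can be replaced by finitely many exact measurements, using Poisson thinning as in [12]. Suppose that the user knows bounds $U^-\le U_n\le U^+$. At the trial location, it draws a Poisson process of intensity $\gamma w_n$ on $(0,1]\times[U^-,U^+]$. It stays if and only if $g_{n,d'}(t)\ge z$ at every point $(t,z)$ drawn. This event has probability $e^{-\gamma w_n(U^+-\bar g_{n,d'})}$, so the ratio of rates is unchanged and Theorem 3 still holds.

## V. Characterization and Uniqueness

### A. Feasible Response Curves

Response curves are nondecreasing and satisfy (6). We show that the model imposes no other constraint.

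**Theorem 4.** *Let $X_1,\dots,X_N$ be finite sets of size at least two, let $X=\prod_nX_n$, and let $w_1,\dots,w_N>0$. For a family of curves $(g_{n,d})_{n\le N,\,d\in X}$, the following are equivalent.*

*(a) They are the response curves of a network whose mobile users have weights $w_n$ and location sets in bijection with the $X_n$.*

*(b) There is $f:X\to\mathbb R$ such that, for each $n$, the quantity $f(d)-w_n\bar g_{n,d}$ does not depend on $d_n$.*

*Given (b) and any $0<v'<v$, the network can be chosen with two channels, a unique maximizer of $\Phi(d,\cdot)$ at every $d$, $F-f$ constant, and all static weights in $[v',v]$. If all values of the curves lie in $v\mathbb Z$, all static weights can equal $v$.*

Appendix C contains the proof. We build a population of static users with many competing collective states, each presenting a prescribed interference at every location. The mobile users tip the balance between these states.

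It follows that the settled game and the maximal potential can be prescribed independently.

**Corollary 1.** *Fix $p\in(0,1)$ and $w=-\log(1-p)$. Let $u$ be any game on $X$ with payoffs in $w\mathbb Z$, and let $f:X\to\mathbb R$ be arbitrary. Under (M), some two-channel network in which every user contends with probability $p$ has $\hat U=u$ and $F-f$ constant.*

*Proof.* Subtract a constant from $f$ so that $f(d)/w<u_n(d)$ for all $n,d$. Choose $b\in w\mathbb Z$ with $b<\min f/w$. Let $g_{n,d}$ jump from $b$ to $u_n(d)$ at the point that makes its area $f(d)/w$. Apply Theorem 4 with $w_n=v=w$, and then Lemma 1. ∎

In particular, take $f$ with values in $w^2\mathbb Z$ and $u_n=-f/w$. The chain (3) then has stationary distribution proportional to $e^{-\gamma F}$, so it selects the locations that *minimize* $F$.

### B. Uniqueness of the Area Rule

A **score** is a real function $S$ on curves that is strictly increasing on constant curves. We assume neither linearity nor continuity. A location profile is **$S$-stable** if no user $n$ can increase $S(g_{n,d})$ by changing its own location.

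**Theorem 5.** *Fix $0<p_{\min}<p_{\max}<1$. For a score $S$, the following are equivalent.*

*(a) Every network has an $S$-stable profile.*

*(b) Every two-channel network with two mobile users, two locations for each, and all $p_n\in(p_{\min},p_{\max})$ has an $S$-stable profile.*

*(c) $S(g)=\varphi(\bar g)$ for a strictly increasing function $\varphi$.*

*Proof.* Under (c), every maximizer of $F$ is $S$-stable by (6), which gives (a). Clearly (a) implies (b).

Assume (b), and let $\varphi(c)$ be the score of the constant curve $c$. Suppose that $S(g)\ne\varphi(\bar g)$ for some $g$. Then there are curves $g^+,g^-$ of equal area with $S(g^+)>S(g^-)$. On $\{1,2\}^2$, assign $(g^+,g^-)$ to the two users when $d_1=d_2$, and $(g^-,g^+)$ otherwise.

All areas are equal, so Theorem 4 with $f=0$ realizes this family with probabilities in the required interval. The scores form a matching pennies game, which has no stable profile. This contradicts (b). ∎

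The theorem excludes the full-level payoff $g(1)$, passive listening $g(0^+)$, and every score based on a fixed finite set of levels. It also shows that a score must use arbitrarily low levels, even when the operating probabilities are bounded away from zero.

## VI. Numerical Example

We return to the network of Proposition 1, where everything can be computed in closed form. Put $w=\log4$ and $v=\log(4/3)$. Without user 1, the channel pairs $(a_2,a_3)=(1,2),(2,1),(1,1),(2,2)$ fall short of the maximal potential by, respectively,
$$0,\qquad (v+w)w/2,\qquad w^2/2+vw,\qquad 3vw/2.$$

At $L$, user 1 at level $t$ adds $twv$ to this loss when $a_2=1$. The pair $(1,2)$ remains optimal, so the response curve is the constant $\log6$.

At $R$, user 1 adds $tw^2$ when $a_3=2$. The optimal pair changes from $(1,2)$ to $(2,1)$ at $t=(v+w)/(2w)\approx0.604$, where the curve jumps from $\log(7/4)$ to $\log7$. Its area is $\log(7\sqrt3/4)\approx\log3.03$, so soft start prefers $L$.

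The stationary probabilities of the unique Nash equilibrium are:

| Rule | $\gamma=1$ | $\gamma=5$ | $\gamma=10$ |
|---|---|---|---|
| Settled payoffs, rule (3) | 0.447 | 0.256 | 0.106 |
| Algorithm 1 | 0.720 | 0.991 | 0.9999 |

## VII. Conclusion

Fast channel selection can turn a spectrum sharing game with a potential into an arbitrary finite game of locations. Under (M), the structure that survives is exactly the monotonicity of the response curves and the identity (6) for their areas. This identity yields a local mobility rule that selects Nash equilibria, and it determines the admissible scores.

We have not bounded the convergence time of Algorithm 1. It also remains open which local rules succeed when the channels can settle at equilibria that do not maximize the potential.

## Appendix

### A. Proof of Theorem 1

*Encoding.* Take $X_n\subseteq\{1,\dots,k\}$, and define
$$\kappa^+(n,x)=xk^{n-1},\qquad \kappa^-(n,x)=(k+1-x)k^{n-1}.$$
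For $\sigma\in\{+,-\}$, let $c^\sigma(d)=\sum_n\kappa^\sigma(n,d_n)$ and $E^\sigma=\sum_{n}\sum_{x\in X_n}\kappa^\sigma(n,x)$. The map $c^+$ is injective, and $c^++c^-$ is constant.

Order the profiles by $c^+$. Each decrease of $u_n$ along this order can be written with a threshold in $c^+$, and each increase with a threshold in $c^-$. Hence there are constants $C_n$ and $\lambda^\sigma_{n,\ell}\ge0$ such that

$$u_n(d)=C_n-\sum_{\sigma}\sum_{\ell=1}^{E^\sigma}\lambda^\sigma_{n,\ell}\,\mathbf 1\{c^\sigma(d)\ge\ell\}. \tag{7}$$

*Positions.* Number the pairs $(n,x)$ by $j=1,\dots,J$. Put $\epsilon=1/(2J)$ and $b=\sqrt{1-\epsilon^2/2}$. Location $j$ is the point $(j\epsilon,0)$. It has two *sites* $(j\epsilon,\sigma b)$, one in each row $\sigma$.

All locations are within range of each other, and so are all sites of one row. Sites in different rows are out of range. A location is within range of its own two sites and of no other site.

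*Users.* At the site of $(n,x)$ in row $\sigma$, place one *reporter* of weight $\lambda^\sigma_{n,\ell}$ for each $\ell$ with $\lambda^\sigma_{n,\ell}>0$. Let $\Lambda$ exceed the total weight of all reporters. At the same site, place one *detector* of weight $\Lambda\kappa^\sigma(n,x)$.

Give every mobile user a weight $w$ greater than twice the total static weight. Set $\xi_n(x,1)=C_n+(N-1)w$, and take $\xi_n(x,2)$ so low that channel 1 is strictly dominant.

Write $s_i=1$ if user $i$ is on channel 1, and $s_i=-1$ otherwise. The advantage of channel 1 for a static user $i$ is
$$h_i-\sum_{i'\sim i}w_{i'}s_{i'},\qquad h_i=\xi_i(d_i,1)-\xi_i(d_i,2).$$
Set $h_i=w/2$ for a detector. Set $h_i=w+\Lambda(E^\sigma-2\ell+1)$ for a reporter with index $\ell$ in row $\sigma$.

*Elimination.* Let any subset of the mobile users be present. They all use channel 1. The total static weight is below $w/2$, so a detector uses channel 2 exactly when its location is occupied. The signed weight of the detectors in row $\sigma$ is therefore $\Lambda(E^\sigma-2c^\sigma)$, where $c^\sigma$ is the sum of $\kappa^\sigma$ over the occupied locations.

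The advantage of channel 1 for a reporter is now
$$w\,\mathbf 1\{\text{its location is empty}\}+\Lambda(2c^\sigma-2\ell+1)+\eta,$$
where $\eta$ comes from the other reporters and $|\eta|<\Lambda$. At an empty location this is positive, because $w>2\Lambda E^\sigma\ge2\Lambda\ell$. At an occupied location it is positive if $c^\sigma\ge\ell$ and negative otherwise. Three rounds of strict dominance thus determine all channels, and the network is determinate.

When all users are present, the neighbors of user $n$ on channel 1 are the other mobile users and the reporters at its two sites with $\ell\le c^\sigma(d)$. By (1) and (7), $\hat U_n(d)=u_n(d)$. ∎

### B. Proof of Theorem 2

Fix $n$ and $d$. Let $a$ be the channel equilibrium with user $n$, let $b$ be the one without it, and put $m=a_n$. By uniqueness, both maximize their potentials. Define
$$D=\{j\sim n:\ b_j=m,\ a_j\ne m\}.$$

Consider two paths of strict better responses in channels, each continued until it stops. The first starts from $(m,b)$ with user $n$ present, and must end at $a$. The second starts from $a_{-n}$ with user $n$ removed, and must end at $b$. The *gain* of a step is the increase in the mover's utility, which is $1/w$ times the increase in the potential. By (2), the total gain on both paths is

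$$U_n(d,a)-U_n(d,(m,b))\le w|D|. \tag{8}$$

*Only $D$ moves.* Whenever a user makes a nonempty sequence of moves that returns it to its initial channel, the $\xi$-terms cancel in the sum of its gains. That sum is then a positive integer multiple of $w$. Over the two paths every user, including $n$, returns to its initial channel, and every member of $D$ moves. So (8) implies that only members of $D$ move, and that each gains exactly $w$ in total.

In particular, no member of $D$ returns to $m$ during the first path. It would already have gained at least $w$ and would still have to move again.

*No two members of $D$ are neighbors.* Suppose that $i,j\in D$ are neighbors and that $i$ moves first. Compare the state just before the first move of $j$ with $b$. On channel $m$, user $j$ has gained the neighbor $n$, has lost $i$, and has gained nobody else. On the other channels it has lost no neighbor. Since $m$ was a best response for $j$ in $b$, it still is. This contradicts the strict improvement.

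*The bound.* The members of $D$ lie in a unit disk and have pairwise distances greater than $1$. Among any six points of a unit disk, two lie in a common sector of angle $60^\circ$ and so are at distance at most $1$. Hence $|D|\le5$.

By (2), the middle term of (4) equals
$$\big(\Phi_{-n}(d_{-n},b)-\Phi_{-n}(d_{-n},a_{-n})\big)/w.$$
This is the total gain on the second path, so it lies in $[0,5w]$. If $d$ maximizes $F$ and $d'$ differs from it only in coordinate $n$, then (4) gives $\hat U_n(d')-\hat U_n(d)\le5w$. Finally, $e^{5w}=(1-p)^{-5}$.

*Sharpness.* Take two channels and $0<\epsilon<1/2$. Put five static users at the vertices of a regular pentagon with center $x$ and circumradius $0.9$. Its sides are longer than $1$. Let each of them prefer channel 1 by $(1-\epsilon)w$ in the absence of interference.

One mobile user, for whom channel 1 is strictly dominant, chooses between $x$ and a distant point $x'$. Set $\xi_1(x,1)-\xi_1(x',1)=5(1-2\epsilon)w$. This network is determinate, and at $x$ all five static users move to channel 2. The middle term of (4) is $5(1-\epsilon)w$ at $x$ and $0$ at $x'$. Thus $x'$ is the unique maximizer of $F$, while moving to $x$ gains $5(1-2\epsilon)w$. Let $\epsilon\to0$. ∎

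### C. Proof of Theorem 4

Lemma 1 shows that (a) implies (b), with $f=F$. Assume (b), and define
$$\psi_{n,d}(t)=f(d)-w_n\int_t^1g_{n,d}(s)\,ds .$$
This function is convex and piecewise linear, so it is the maximum of its affine pieces. By (b), $\psi_{n,d}(0)$ does not depend on $d_n$. We construct a network in which $F_n(d,t)-\psi_{n,d}(t)$ is one constant for all $n,d,t$.

**Step 1: a finite set of modes.** A *mode* $y$ consists of a base profile $b\in X$, a height $\phi_y$, and numbers $r_y(i,x)$ for $i\le N$ and $x\in X_i$. For $x\ne b_i$ we always set $r_y(i,x)=-H$, where $H$ is a large multiple of $v$. For each $b\in X$, create the following modes.

- One *principal* mode has $\phi_y=f(b)$ and $r_y(i,b_i)=g_{i,b}(1)$ for all $i$.
- For each $k\le N$ and each affine piece $\ell$ of $\psi_{k,b}$ except the last, one *side* mode has $\phi_y=\ell(1)<f(b)$. It has $w_kr_y(k,b_k)$ equal to the slope of $\ell$, and $r_y(i,b_i)=g_{i,b}(1)$ for $i\ne k$.

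Put $c_y=\phi_y-\sum_iw_ir_y(i,b_i)$, which does not depend on $H$. Given $n,d,t$, write $\omega_n=tw_n$ and $\omega_i=w_i$ for the other mobile users, and define
$$L_y(t)=c_y+\sum_{i\le N}\omega_i\,r_y(i,d_i).$$
We claim that, for large $H$,

$$\max_yL_y(t)=\psi_{n,d}(t)\qquad(0\le t\le1), \tag{9}$$

and that the maximizing mode is unique at $t=1$. There are three cases.

1. Let $b=d$. The principal mode gives the last piece of $\psi_{n,d}$, and the side modes with $k=n$ give its other pieces. A side mode with $k\ne n$ gives a line parallel to the last piece and strictly below it. The maximum over these modes is $\psi_{n,d}$, and at $t=1$ only the principal mode attains it.
2. Let $b_{-n}=d_{-n}$ and $b_n\ne d_n$. The value $L_y(0)$ does not depend on $d_n$, so case 1 gives $L_y(0)\le\psi_{n,b}(0)=\psi_{n,d}(0)$. For large $H$, the slope $-w_nH$ of $L_y$ is below every slope of $\psi_{n,d}$. Hence $L_y(t)<\psi_{n,d}(t)$ for $t>0$.
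3. Let $b_i\ne d_i$ for some $i\ne n$. Then $L_y\to-\infty$ uniformly on $[0,1]$ as $H\to\infty$.

There are finitely many triples $(n,d,y)$, so one $H$ works for all of them. This proves the claim.

**Step 2: positions.** Number the pairs $(i,x)$ by $j=1,\dots,J$, and write $r_y(j)$ for $r_y(i,x)$. For each mode $y$ we use groups $R_{y,1},\dots,R_{y,J+1}$ of static *relays* and one group $A_y$ of static *anchors*. We need the following relations.

- The locations are mutually within range, as are all the relays and all the anchors.
- Location $j$ is within range of $R_{y,l}$ exactly when $l\le j$, and is within range of no anchor.
- $R_{y,l}$ is within range of $A_{y'}$ exactly when $y=y'$.

Choose distinct unit vectors $e_y$ at angle at most $0.1$ from $e=(1,0)$. Put $A_y$ at $(2-\eta)e_y$. For small $\eta>0$, this point is at distance less than $1$ from $e_y$ and from the other anchors. It is at distance greater than $1$ from the origin and from each $e_{y'}$ with $y'\ne y$, because $\|2e_y-e_{y'}\|>1$.

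Now put location $j$ at $j\epsilon e$, and put $R_{y,l}$ at $e_y+(l-\tfrac12)\epsilon e$. Their squared distance is
$$1+2(l-\tfrac12-j)\,\epsilon\,\langle e_y,e\rangle+O(\epsilon^2).$$
For small $\epsilon>0$ this is below $1$ if $l\le j$ and above $1$ otherwise. The remaining relations hold by continuity.

**Step 3: weights.** Set $r_y(0)=r_y(J+1)=0$. Let $P$ be a large multiple of $v$, and put $K=(J+1)P$. Give $R_{y,l}$ total weight $P-r_y(l)+r_y(l-1)$, and give $A_y$ total weight $K$. The relays of mode $y$ then have total weight $K$. Those within range of location $j$ have total weight $jP-r_y(j)$.

Split each group of total weight $W$ into $\lceil W/v\rceil$ users of equal weight. For large $P$, their weights lie in $[v',v]$. If the curves take values in $v\mathbb Z$, every $W$ is a multiple of $v$, and all these weights equal $v$.

Put $\mu=1+\sum_{i\le N}w_i$ and $\bar\rho=\mu+2$. We also take $P$ so large that $K>\bar\rho^2$ and $K\ge\max_y|c_y|$.

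**Step 4: rates.** For a mobile user $i$ at its location numbered $j$, set
$$\xi_i(j,1)=jP+\sum_{i'\le N,\ i'\ne i}w_{i'}.$$
Take $\xi_i(j,2)$ so low that channel 1 is strictly dominant at all levels. For $t>0$, every maximizer in (5) then has all mobile users on channel 1.

Call a relay *active* on channel 1, and an anchor *active* on channel 2. Let $z_k\in\{0,1\}$ indicate that static user $k$ is active. Let $\alpha_y$ and $\beta_y$ be the total active weights of the relays and the anchors of mode $y$. Put $\alpha=\sum_y\alpha_y$ and $\beta=\sum_y\beta_y$.

Two relays, or two anchors, share a channel with indicator $1-z_k-z_{k'}+2z_kz_{k'}$. For a relay and an anchor, the indicator is $z_k+z_{k'}-2z_kz_{k'}$. Since $z_k^2=z_k$, the potential of the static users alone is an affine function of $z$ plus
$$Q(z)=-\alpha^2-\beta^2+2\sum_y\alpha_y\beta_y .$$
We can give each $z_k$ any linear coefficient by choosing the rates of user $k$. Choose $\mu w_k$ for a relay, and $(2+c_y/K)w_k$ for an anchor in $A_y$.

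For distinct mobile users, $\omega_iw_{i'}+\omega_{i'}w_i-\omega_i\omega_{i'}=w_iw_{i'}$, because at most one of them is below level $1$. Let $j_i$ be the number of the location of user $i$. With the mobile users on channel 1, the objective in (5) is therefore

$$C+P\sum_{i\le N}\omega_ij_i+G(z),\qquad G(z)=Q(z)+\sum_k\rho_kw_kz_k, \tag{10}$$

where $C$ does not depend on $n,d,t,z$. Here $\rho_k=2+c_y/K$ for an anchor in $A_y$, and $\rho_k=\mu-\sum_{i\le N,\ i\sim k}\omega_i$ for a relay. In both cases $1\le\rho_k\le\bar\rho$.

**Step 5: the maximizers are modes.** Let $z^y$ be the state in which exactly the relays and anchors of mode $y$ are active. Extend $G$ to the cube $0\le z_k\le1$ by the same formula. We show that every maximizer $z$ on this cube is one of the $z^y$.

We have $Q\le-(\alpha-\beta)^2\le0$ and $Q(z^y)=0$. Thus
$$\bar\rho(\alpha+\beta)\ge G(z)\ge G(z^y)\ge2K.$$
The argument is symmetric in relays and anchors, so assume $\alpha\ge\beta$. Then $\alpha\ge K/\bar\rho>\bar\rho$.

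At a maximizer, $\partial G/\partial z_k\ge0$ whenever $z_k>0$. Consequently,
$$\alpha_y>0\ \Rightarrow\ \beta_y\ge\alpha-\bar\rho/2,\qquad\qquad \beta_y>0\ \Rightarrow\ \alpha_y\ge\beta-\bar\rho/2 .$$
The first implication gives $\beta_y>\alpha/2\ge\beta/2$ whenever $\alpha_y>0$. So exactly one mode $y$ has $\alpha_y>0$, and $\beta\ge\beta_y>\bar\rho/2$. The second implication now gives $\beta_{y'}=0$ for all $y'\ne y$.

Only users of mode $y$ therefore have $z_k>0$. Since $Q\le0$ and all $\rho_k$ are positive, $G(z)\le G(z^y)$, with equality only for $z=z^y$.

**Step 6: conclusion.** By Step 3, the value of (10) at $z^y$ is
$$C+P\sum_i\omega_ij_i+\mu K-\sum_i\omega_i\big(j_iP-r_y(j_i)\big)+2K+c_y=C+(\mu+2)K+L_y(t).$$
Step 5 and (9) give $F_n(d,t)=C+(\mu+2)K+\psi_{n,d}(t)$ for $t>0$, and also for $t=0$ by continuity. Taking left derivatives shows that the response curves are the prescribed ones. At $t=1$, the maximizer is unique and $F-f$ is constant. ∎
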